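\documentclass[aps,onecolumn,notitlepage,amsmath,a4paper]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Approximating arbitrary smooth invertible dynamics with size-diverse transient compartments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study multilevel selection in the transient-compartment cycle of Arenzon and Peliti, with $d+1$ levels of cooperation and with compartments that merge after a finite time $T$ of unrestricted growth.
The game is a linear Prisoner's Dilemma, so within a compartment the less cooperative strategy always grows faster.
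We show that size diversity alone makes this cycle dynamically universal.
Fix any $d\geq2$, any distinct levels, and any benefit larger than the cost.
Given a diffeomorphism of $\RR^d$, a compact set and an accuracy, there is, for every large $T$, a distribution of founder numbers such that an iterate of the cycle approximates the diffeomorphism on that set, together with any given number of derivatives.
One coordinate sets the mean level of cooperation, and the others describe rare strategies.
Every hyperbolic attractor of a diffeomorphism of $\RR^d$ therefore occurs, for an iterate of the cycle, with $d+1$ strategies.
The distribution is tailored to the target, but all except an exponentially small fraction of the compartments have the same size.
If all of them have the same size, every orbit converges and almost every orbit ends with a single strategy.
\end{abstract}

\maketitle

\section{Introduction}

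A costly behavior that benefits others can persist when the population is suitably structured~\cite{Axelrod84,Nowak06}.
One of the oldest structures proposed for this purpose is a cycle in which small random groups are founded, grow in isolation and are mixed again~\cite{Smith64,Wilson75}.
Cooperators lose ground in every mixed group, but groups rich in cooperators return more individuals to the pool.
Such cycles have been realized with bacteria and with RNA replicators~\cite{ChRiLe09,Matsumura16}, and their theory covers the maintenance of cooperation, the control of parasites and the coexistence of strains~\cite{CrMeFr12,BlLaNgPe18,GeBr20,ZaRo17}.
The number of founders, which we call the size of a compartment, is a central parameter~\cite{PoPeWa11}.
Its variability is known to change the equilibria of two-strategy games~\cite{Pena12,PeNo16}.

Arenzon and Peliti~\cite{ArPe23} reduced the cycle to a minimal model based on the Prisoner's Dilemma.
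From the stability of its fixed points they found that cooperators and defectors can coexist when sizes are Poisson distributed, and that this phase is absent when sizes are equal.
They suggested that such cycles help to maintain a diversity of strategies, and left open the case in which merging interrupts growth.
Their comparison raises a general question.
Once the game is fixed, how much of the long-term behavior is decided by the distribution of sizes?

We answer this question for three or more levels of cooperation and a long but finite merging time.
By choosing only the size distribution, an iterate of the cycle can be made to approximate, on compact sets and in rescaled frequencies, \emph{any} diffeomorphism with the dimension of the state space (Theorem~\ref{th.main}).
The construction works for every benefit-to-cost ratio above one and for every choice of levels.
With equal sizes, in contrast, the cycle has a Lyapunov function and almost always leaves a single survivor (Theorem~\ref{th.uniform}).

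The closest results of this kind are Smale's theorem that competition equations can contain any dynamics~\cite{Smale76}, and its approximate counterparts for Lotka--Volterra systems~\cite{KoVa13} and matrix games~\cite{AnFrPi21}.
There the target is written into the interactions, and in the last two cases the number of species depends on the target.
Here the interactions are fixed in advance, the strategies are ordered by strict dominance, and no auxiliary strategy is added.
The only freedom is one probability distribution on the integers.

Several ideas in the proof come from elsewhere.
Placing the factors of a composition in regions that an orbit visits in turn goes back to Ruelle and Takens~\cite{RuTa71}, and universality through rescaled iterates was developed by Turaev~\cite{Turaev15}.
A related time multiplexing is used in delay-based computing~\cite{Appeltant11}.
Our approximation step follows the control-theoretic approach to diffeomorphisms and deep networks~\cite{AgCa09,CuLaTe20,CaDu25}.
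The chain of strategies that appears at large $T$ resembles the competition--colonization hierarchy~\cite{Tilman94}, and the Lyapunov function is an instance of the Baum--Eagon inequality~\cite{BaEa67}.
The new step is to show that random seeding, with a distribution that is constant in time, supplies both the factors of the composition and the clock that calls them in order.

\section{Transient Compartments with Graded Cooperation}

\subsubsection{The game}

There are $d+1$ strategies, with levels of cooperation $z_0>z_1>\dots>z_d\geq0$.
An agent of strategy $i$ pays $cz_i$ and gives $bz_i$ to its partner, where $b>c>0$.
This is the linear case of the variable-investment Prisoner's Dilemma~\cite{KiDoKn99}.
The game of Ref.~\cite{ArPe23} has $d=1$ and $(z_0,z_1)=(1,0)$.
We write
\[
r=b/c,\qquad \alpha=r-1>0 .
\]

\subsubsection{Growth phase}

An infinite pool contains the strategies with frequencies $x=(x_0,\dots,x_d)$.
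Each of infinitely many compartments receives $n\geq1$ founders with probability $p_n$, and their strategies are drawn independently from $x$.
As in Ref.~\cite{ArPe23}, growth rates equal mean-field payoffs:
\begin{equation}
\dot N_i=(b\bar z-cz_i)N_i,\qquad \bar z=\sum_jz_jN_j\Big/\sum_jN_j .
\label{eq.growth}
\end{equation}
Growth lasts for a time $T$, and we assume that no carrying capacity is reached before then.

Let $n_i=N_i(0)$ and $S(\tau)=\sum_j(n_j/n)\E^{-cz_j\tau}$.
Then $\dot S/S=-c\bar z$, so $N_i(\tau)=n_i\E^{-cz_i\tau}S(\tau)^{-r}$.
Equivalently,
\begin{equation}
N_i(T)=\E^{(b-c)z_0T}\,n_iu_i\,\bar u^{-r},\qquad
u_i=\E^{c(z_0-z_i)T},\qquad \bar u=\frac1n\sum_jn_ju_j .
\label{eq.solution}
\end{equation}
Note that $1=u_0<u_1<\dots<u_d$.

\subsubsection{Coalescence phase}

Pooling all compartments gives the cycle map $x'=R(x)$:
\begin{equation}
x_i'=\frac{x_iW_i(x)}{\sum_jx_jW_j(x)},\qquad
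W_i(x)=\sum_n\pi_n\,\langle u_i\bar u^{-r}\rangle_{n,i},\qquad \pi_n=np_n .
\label{eq.map}
\end{equation}
The average $\langle\cdot\rangle_{n,i}$ is over compartments with one founder of strategy $i$ and $n-1$ founders drawn from $x$.
Multiplying all $\pi_n$ by a constant does not change $R$, so we may specify $p$ by unnormalized weights $\pi_n$.
The identity $a^{-r}=\Gamma(r)^{-1}\int_0^\infty s^{r-1}\E^{-as}\D s$ gives
\begin{equation}
W_i(x)=\sum_n\frac{\pi_nn^ru_i}{\Gamma(r)}\int_0^\infty s^{r-1}\E^{-su_i}Z_x(s)^{n-1}\,\D s,\qquad
Z_x(s)=\sum_jx_j\E^{-su_j}.
\label{eq.integral}
\end{equation}

\section{Results}

\subsection{Universality}

Strategies $2,\dots,d$ will be rare, and we measure each of them in its own unit $\delta_i>0$:
\begin{equation}
x_1=y_1,\qquad x_i=\delta_iy_i\quad(2\leq i\leq d),\qquad x_0=1-x_1-\dots-x_d .
\label{eq.y}
\end{equation}
Let $\mathcal D=(0,1)\times(0,\infty)^{d-1}$, which is diffeomorphic to $\RR^d$.
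Any compact subset of $\mathcal D$ describes states of the pool once the $\delta_i$ are small.
All diffeomorphisms below are $C^\infty$.

\begin{theorem}
\label{th.main}
Fix $d\geq2$, levels $z_0>\dots>z_d\geq0$, and $b>c>0$.
Let $F$ be a diffeomorphism of $\mathcal D$, let $K\subset\mathcal D$ be compact, and let $\nu\geq1$ and $\varepsilon>0$.
There are an integer $m$ and a constant $C$ with the following property.
For every sufficiently large $T$ there are a size distribution $p$ and units $\delta_i\in[T^{-C},T^{-1}]$ such that, in the coordinates~\eqref{eq.y},
\[
\|R^m-F\|_{C^\nu(K)}<\varepsilon .
\]
The distribution is supported on $[1,T^C]$, and a single size has probability at least $1-\E^{-T/C}$.
\end{theorem}

On $K$ the mean level of cooperation is $z_0-(z_0-z_1)y_1+o(1)$ as $T\to\infty$.
The prescribed dynamics is therefore visible in a macroscopic quantity.
Since derivatives are controlled, the theorem also has consequences for infinite times.

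\begin{corollary}
\label{co.attractor}
Fix the game as in Theorem~\ref{th.main}, and let $\Lambda$ be a compact hyperbolic attractor of a diffeomorphism of $\RR^d$.
For every large $T$ there is a finitely supported $p$ such that an iterate of $R$ has a hyperbolic attractor that is topologically conjugate to $\Lambda$ and on which all strategies are present.
It persists under small changes of $b$, $c$, $T$, the levels, and the nonzero $p_n$.
\end{corollary}

For example, three strategies suffice for the chaotic Plykin attractor~\cite{KaHa95}, however close $b/c$ is to one.

The mechanism is as follows.
At large $T$ a compartment is taken over by its least cooperative founder.
If $x_1\gg x_2\gg\cdots$, strategy $i$ can live on the compartments that are large enough to contain it and small enough to miss strategy $i+1$.
Its output then depends on the size distribution near $n=1/x_{i+1}$.
When the frequencies move periodically across orders of magnitude, successive cycles depend on different parts of the distribution, and each part can be designed separately.

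We first study the maps that a single cycle can perform, then construct the periodic motion, and finally write down the distribution.
Convergence of maps always means uniform convergence of all derivatives on compact sets.
Composition is continuous in this topology.

\subsection{Layers and their compositions}

Let $\mathcal H$ be the set of functions
\begin{equation}
h(\eta)=\ln\sum_lC_l\E^{g_l\eta},\qquad C_l>0,\quad g_l>0,
\label{eq.h}
\end{equation}
where the sum is finite and nonempty.
A \emph{layer} is a map $G:\RR^d\to\RR^d$ of the form
\begin{equation}
G(\xi)_i=-\alpha\xi_i+h_1(\xi_1)-h_{i+1}(\xi_{i+1}),\qquad 1\leq i\leq d,
\label{eq.layer}
\end{equation}
with $h_1,\dots,h_d\in\mathcal H$ and $h_{d+1}\equiv0$.
Let $e_i$ be the standard basis vectors, $v_1=\one=(1,\dots,1)\tp$, and $v_i=-e_{i-1}$ for $i\geq2$.
Then $G(\xi)=-\alpha\xi+\sum_ih_i(\xi_i)v_i$.
The choice $h_i(\eta)=g_i\eta$ gives the linear layer
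\begin{equation}
A(g)=-\alpha I+M+g_1\one e_1\tp,\qquad M=-\sum_{i<d}g_{i+1}e_ie_{i+1}\tp .
\label{eq.A}
\end{equation}

\begin{lemma}
\label{le.spectrum}
Every list of $d$ complex numbers that is invariant under conjugation and has real parts greater than $-\alpha$ is the spectrum of a linear layer.
\end{lemma}

\begin{proof}
The matrix $M$ is nilpotent, and $e_1\tp M^j\one=(-1)^jg_2\cdots g_{j+1}$ for $0\leq j<d$.
The determinant formula for a rank-one perturbation gives
\begin{equation}
\det(\lambda I-A(g))=\sum_{j=0}^d(-1)^jg_1\cdots g_j\,(\lambda+\alpha)^{d-j}.
\label{eq.char}
\end{equation}
A real monic polynomial whose roots have positive real parts has strictly alternating coefficients, because its real linear and quadratic factors do.
Apply this to the desired polynomial in the variable $\lambda+\alpha$, and take the $g_j$ to be the absolute ratios of consecutive coefficients.
\end{proof}

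\begin{proposition}
\label{pr.dense}
For $d\geq2$ and $\alpha>0$, every diffeomorphism of $\RR^d$ is a limit of finite compositions of layers.
\end{proposition}

\begin{proof}
Let $\mathcal S$ be the closure of the set of finite compositions. It is a semigroup.
By Lemma~\ref{le.spectrum} there is a linear layer $A=A(g)$ whose eigenvalues are distinct roots of unity with positive real parts.
It has finite order, so $I,A^{-1}\in\mathcal S$.

\emph{Step 1: linear maps.}
The invertible matrices $B$ with $B,B^{-1}\in\mathcal S$ form a closed subgroup of $GL_d(\RR)$ that contains $A$.
Let $\mathfrak g$ be its Lie algebra, and put $H_i=A^{-1}v_ie_i\tp$.
For small $\epsilon$ of either sign,
\[
I+\epsilon H_i=A^{-1}A(g+\epsilon e_i)\in\mathcal S .
\]
Taking powers and limits shows that $H_i\in\mathfrak g$.
Hence $\mathfrak g$ also contains
\[
X_j=A^jH_1A^{-j}=f_j\,e_1\tp A^{-j},\qquad f_j=A^{j-1}\one,\qquad j\in\mathbb Z .
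\]

We claim that $\mathfrak g$ acts irreducibly on $\RR^d$.
By Eq.~\eqref{eq.A}, the span of the $f_j$ contains all $M^j\one$, and the span of the rows $e_1\tp A^{-j}$ contains all $e_1\tp M^j$.
Both spans thus have dimension $d$.
If $U\neq0$ is an invariant subspace, some $X_j$ does not vanish on it, so $f_j\in U$.
Now $X_{j-1}f_j=f_{j-1}$ and the sequence $f_j$ is periodic.
Hence $U$ contains every $f_j$, which proves the claim.

By Eq.~\eqref{eq.char},
\begin{equation}
\operatorname{tr}H_d=\frac{\partial_{g_d}\det A}{\det A}=\frac{g_1\cdots g_{d-1}}{\det A}\neq0 .
\label{eq.trace}
\end{equation}
So $\mathfrak g$ contains a rank-one projection $\Pi=w_0\ell_0\tp$, with $\ell_0\tp w_0=1$.
It is classical that an irreducible Lie algebra with this property contains all matrices, and we recall the argument.
For $X\in\mathfrak g$,
\[
X\Pi=\tfrac12\big([\Pi,[\Pi,X]]-[\Pi,X]\big)+(\ell_0\tp Xw_0)\Pi\in\mathfrak g .
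\]
If also $w\ell_0\tp\in\mathfrak g$, it follows that
\[
(Xw)\ell_0\tp=[X,w\ell_0\tp]\,\Pi+(\ell_0\tp Xw_0)\,w\ell_0\tp\in\mathfrak g .
\]
The nonzero subspace $\{w:w\ell_0\tp\in\mathfrak g\}$ is therefore invariant, and equals $\RR^d$.
The transposed algebra is irreducible too, so $w_0\ell\tp\in\mathfrak g$ for all $\ell$.
Finally, $w\ell\tp=[w\ell_0\tp,w_0\ell\tp]+(\ell\tp w)\Pi\in\mathfrak g$ for all $w$ and $\ell$.

Thus $\mathcal S$ contains every matrix with positive determinant.
It also contains a layer with spectrum $(-\alpha/2,1,\dots,1)$, and hence all of $GL_d(\RR)$.

\emph{Step 2: vector fields.}
Let $\mathcal V$ be the set of smooth vector fields $V$ for which there are $G_\epsilon\in\mathcal S$ with $(G_\epsilon-\mathrm{id})/\epsilon\to V$ as $\epsilon\downarrow0$.
This set is closed.
Composing families and rescaling $\epsilon$ shows that it is a convex cone, and by Step~1 it is invariant under linear changes of coordinates.

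In the layer $A$, replace $h_d$ by $\ln(\E^{g_d\eta}+\epsilon\E^{(g_d+\mu)\eta})$, where $\mu=\pm g_d/2$.
Composing with $A^{-1}$ gives the map $\xi\mapsto\xi+\ln(1+\epsilon\E^{\mu\xi_d})A^{-1}v_d$.
Therefore $\E^{\mu\xi_d}A^{-1}v_d\in\mathcal V$.
These two fields have the form $\E^{\ell\cdot\xi}w$, and by Eq.~\eqref{eq.trace} their pairings $\ell\cdot w=\mu\operatorname{tr}H_d$ are nonzero and of opposite signs.

The group $GL_d(\RR)$ acts transitively on the pairs of a covector $\ell$ and a vector $w$ with a given nonzero pairing.
So $\mathcal V$ contains every field $\E^{\ell\cdot\xi}w$ with $\ell\cdot w\neq0$, and by closedness also those with $\ell\cdot w=0$.
It then contains their closed linear span.
Differentiating in $\ell$ at zero gives all polynomial fields, which are dense.
Hence $\mathcal V$ contains all smooth fields.

\emph{Step 3: diffeomorphisms.}
If $V$ is constant or compactly supported, its time-$\tau$ map, for $\tau>0$, is $\lim_{N\to\infty}(G_{\tau/N})^N\in\mathcal S$.
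This is the convergence of Euler's method, applied to an orbit together with its derivatives with respect to the initial point.
Subdividing the time interval gives the same conclusion for compactly supported time-dependent fields.

Let $F$ be a diffeomorphism of $\RR^d$.
Since $\mathcal S$ contains all invertible affine maps, we may assume $F(0)=0$ and $DF(0)=I$.
Then $F_\tau(\xi)=F(\tau\xi)/\tau$ extends to a smooth isotopy from $F_0=\mathrm{id}$ to $F_1=F$.
Cutting off its generating field far from the origin gives an element of $\mathcal S$ that agrees with $F$ on any prescribed ball.
Thus $F\in\mathcal S$.
\end{proof}

\subsection{An internal clock}

A \emph{clock} of period $m$ consists of real numbers $a_{i,t}$ and $P_{i,t}$, for $1\leq i\leq d$ and $t\in\mathbb Z/m\mathbb Z$, with the following properties. We set $P_{d+1,t}=0$.
\begin{itemize}
\item[(i)] $a_{i,t+1}+\alpha a_{i,t}=P_{1,t}-P_{i+1,t}$.
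\item[(ii)] For each $i$ the $m$ numbers $a_{i,t}$ are distinct, and $a_{i,s}<a_{i,t}$ implies $P_{i,s}<P_{i,t}$.
\item[(iii)] $a_{1,t}\geq0$, and $a_{i,s}<a_{i+1,t}$ for all $s,t$ and $i<d$.
\end{itemize}
The $a_{i,t}$ will fix the orders of magnitude of the frequencies, and the $P_{i,t}$ those of the weights.

\begin{lemma}
\label{le.clock}
For $d\geq2$ and $m\geq4$ there is a clock of period $m$ with $a_{1,0}=0$.
\end{lemma}

\begin{proof}
Let $\omega=\E^{2\pi\I/m}$, $\beta=\omega+\alpha$ and $\phi=\arg\beta\in(0,\pi/2)$.
We first find nonzero complex numbers $Q_1,\dots,Q_d$ and positive numbers $\gamma_i$ such that
\begin{equation}
\gamma_i\beta Q_i=Q_1-Q_{i+1}\quad(1\leq i\leq d),\qquad Q_{d+1}=0 .
\label{eq.Q}
\end{equation}
Put $Q_1=1$ and $Q_{i+1}=1-\gamma_i\beta Q_i$.
Take $\gamma_1,\dots,\gamma_{d-2}$ so small that $Q_1,\dots,Q_{d-1}$ are nonzero and $\phi'=\arg(\beta Q_{d-1})$ lies in $(0,\pi-\phi)$.
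As $\gamma_{d-1}$ runs over $(0,\infty)$, the point $Q_d$ stays in the open lower half-plane, and its argument moves from $0$ to $\phi'-\pi<-\phi$.
Choose $\gamma_{d-1}$ so that $\arg Q_d=-\phi$, and put $\gamma_d=1/(\beta Q_d)>0$.
This gives Eq.~\eqref{eq.Q}.

For all but finitely many $\theta$ modulo $2\pi$, the numbers $\rho_{i,t}=\re(Q_i\E^{\I\theta}\omega^t)$ are distinct in $t$ for each $i$.
Fix such a $\theta$, let $D_0=0$, and set
\[
a_{i,t}=D_i+\gamma_i\rho_{i,t},\qquad P_{i,t}=r(D_d-D_{i-1})+\rho_{i,t}.
\]
Properties (i) and (ii) hold for any $D_1,\dots,D_d$.
Choose $D_1$ so that $\min_ta_{1,t}=0$, and choose the later $D_i$ large enough for (iii).
Finally, shift $t$ so that the minimum occurs at $t=0$.
\end{proof}

\subsection{The size distribution}

Fix a clock.
For a large parameter $L$, define the \emph{chart of phase $t$} by
\begin{equation}
x_i=L^{-a_{i,t}}\E^{-\xi_i},\qquad 1\leq i\leq d .
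\label{eq.chart}
\end{equation}
Its limiting domain is $\RR^d$ if $a_{1,t}>0$, and $\Omega=(0,\infty)\times\RR^{d-1}$ if $a_{1,t}=0$.
Choose any functions $h_{i,t}\in\mathcal H$, with one exception:
\begin{equation}
h_{1,t}(\eta)=\ln(1-\E^{-\eta})\quad\text{if }a_{1,t}=0 .
\label{eq.special}
\end{equation}
Let $G_t$ be the map~\eqref{eq.layer} built from $h_{1,t},\dots,h_{d,t}$.
We also need the diffeomorphism $\Theta:\RR^d\to\Omega$ given by $\Theta(\zeta)_i=\zeta_i+\ln(1+\E^{-\zeta_1})$.

\begin{proposition}
\label{pr.realize}
Let $d\geq1$.
There are $\sigma>0$ and size distributions $p=p(T)$ such that the following holds as $T\to\infty$, with $L=T^{2/\sigma}$.
For every $t$, the map $R$, read from the chart of phase $t$ to that of phase $t+1$, converges to $G_t$ if $a_{1,t+1}>0$, and to $\Theta\circ G_t$ if $a_{1,t+1}=0$.
For some constant $C$ and all large $T$, the distribution is supported on $[1,T^C]$ and has an atom of mass at least $1-\E^{-T/C}$.
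\end{proposition}

\begin{proof}
\emph{Step 1: the weights.}
To the function~\eqref{eq.h} associate the positive kernel $\kappa_h(v)=\sum_lC_lv^{g_l-1}/\Gamma(g_l)$.
It satisfies
\begin{equation}
\int_0^\infty\kappa_h(v)\exp(-v\E^{-\eta})\,\D v=\E^{h(\eta)} .
\label{eq.kernel}
\end{equation}
Let $\bar g$ bound all exponents $g_l$ that occur in the $h_{i,t}$, and let $a_*=1+\max a_{i,t}$.
Choose $\sigma>0$ so small that any two distinct numbers among $0$, $a_*$ and the $a_{i,t}$ differ by at least $3\sigma$, and that
\begin{equation}
P_{i,s}+\sigma\bar g<P_{i,t}\quad\text{whenever }a_{i,s}<a_{i,t}.
\label{eq.gap}
\end{equation}

If $a_{i,t}>0$, define a window of sizes and its reduced weights by
\[
I_{i,t}=\mathbb Z\cap[L^{a_{i,t}-\sigma},L^{a_{i,t}+\sigma}],\qquad
\tilde\pi_n=L^{P_{i,t}-a_{i,t}}\,\kappa_{h_{i,t}}(nL^{-a_{i,t}})\quad(n\in I_{i,t}).
\]
If $a_{1,t}=0$, let $I_{1,t}=\{1\}$ and $\tilde\pi_1=L^{P_{1,t}}$.
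In both cases,
\begin{equation}
\sum_{n\in I_{i,t}}\tilde\pi_n=O(L^{P_{i,t}+\sigma\bar g}).
\label{eq.mass}
\end{equation}
Add the size $n_*=\lceil L^{a_*}\rceil$, with $\tilde\pi_{n_*}=1$.
Group the sizes into the disjoint bands
\[
\mathcal B_k=\bigcup_tI_{k+1,t}\quad(0\leq k<d),\qquad \mathcal B_d=\{n_*\},
\]
and put
\begin{equation}
\pi_n=u_k^\alpha\,\tilde\pi_n\quad\text{for }n\in\mathcal B_k .
\label{eq.weights}
\end{equation}
All other weights vanish.
The sizes and the sum of the reduced weights are bounded by a power of $T$, whereas every ratio $u_{k-1}/u_k$ is exponentially small in $T$.
Since $p_n\propto\pi_n/n$, this proves the assertions about the support and about the atom, which is $n_*$.

\emph{Step 2: each strategy lives on its own band.}
Fix $t$ and a point $\xi$ in the domain of its chart.
Call a quantity negligible if it is smaller than every power of $T$.
Since $\bar u\geq1$ and $u_d\sum_n\pi_n=\E^{O(T)}$, events of probability at most $\E^{-T^2}$ make a negligible contribution to Eq.~\eqref{eq.map}.

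Let $n\in\mathcal B_k$ with $k\geq1$.
Then $nx_k\geq L^{2\sigma}\E^{-\xi_k}=T^4\E^{-\xi_k}$.
By Chernoff's bound, outside an event of probability at most $\E^{-T^2}$, the number of founders of strategy $k$ is
\begin{equation}
n_k=\big(1+O(T^{-1/2})\big)\,nx_k,
\label{eq.chernoff}
\end{equation}
uniformly in $n\in\mathcal B_k$.
We discard these exceptional events.

Consider the contribution of $n\in\mathcal B_k$ to $W_i$, now for any $k\geq0$.
Let $j$ be the largest index present among the founders.
Then $j\geq\max(i,k)$ and $\bar u\geq u_j/n$, so
\[
u_k^\alpha u_i\bar u^{-r}\leq n^r\,(u_k/u_j)^\alpha\,(u_i/u_j).
\]
The total contribution is therefore negligible except when $k=j=i$.
The event $j=i$ has probability $(1-Y_i)^{n-1}$, where $Y_i=\sum_{l>i}x_l$.
On this event $\bar u=1$ if $i=0$.
If $i\geq1$, then $\bar u=(1+o(1))u_ix_i$, by Eq.~\eqref{eq.chernoff} and because $u_{i-1}=o(u_ix_i)$.
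Up to negligible terms we obtain
\begin{equation}
W_0=\Sigma_0,\qquad W_i=(1+o(1))\,x_i^{-r}\,\Sigma_i\quad(i\geq1),\qquad
\Sigma_i=\sum_{n\in\mathcal B_i}\tilde\pi_n(1-Y_i)^{n-1}.
\label{eq.band}
\end{equation}

\emph{Step 3: the phase selects one window.}
We have $\Sigma_d=1$.
Let $i<d$, and write $a=a_{i+1,t}$ and $P=P_{i+1,t}$.
By property (iii), $L^aY_i\to\E^{-\xi_{i+1}}$.

In a window with $a_{i+1,s}>a$, the product $(n-1)Y_i$ is at least a constant times $T^4$, so the window contributes negligibly to $\Sigma_i$.
A window with $a_{i+1,s}<a$ contributes $o(L^P)$, by Eqs.~\eqref{eq.gap} and~\eqref{eq.mass}.
There remains the window $s=t$.
If $a=0$, it contributes exactly $L^P$.
If $a>0$, its contribution divided by $L^P$ is a Riemann sum in $v=nL^{-a}$.
The corresponding step function converges pointwise to the integrand of Eq.~\eqref{eq.kernel}, with $h=h_{i+1,t}$ and $\eta=\xi_{i+1}$.
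It is bounded by $C'\kappa_h(v)\E^{-v/C'}$ for some constant $C'$.
Dominated convergence gives $\Sigma_i\sim L^P\E^{h_{i+1,t}(\xi_{i+1})}$.

The frequency $x_0$ tends to $1$ if $a_{1,t}>0$, and to $1-\E^{-\xi_1}$ otherwise.
With Eq.~\eqref{eq.special} and the conventions $a_{0,t}=\xi_0=0$, all cases are summarized by
\begin{equation}
L^{-\alpha a_{i,t}-P_{i+1,t}}\,x_iW_i\longrightarrow
\exp\big[\alpha\xi_i+h_{i+1,t}(\xi_{i+1})\big],\qquad 0\leq i\leq d .
\label{eq.limit}
\end{equation}

\emph{Step 4: derivatives.}
So far the limit~\eqref{eq.limit} is pointwise.
Regard $W_i$ as a polynomial in $x_1,\dots,x_d$, by substituting in Eq.~\eqref{eq.integral}
\[
Z_x(s)=\E^{-s}(1-\psi),\qquad \psi=\sum_{j\geq1}x_j\big(1-\E^{-s(u_j-1)}\big).
\]
On the real simplex, $W_i$ is nonincreasing in each of these variables.
Now let the $x_j$ be complex, with $|\arg x_j|\leq\pi/4$ and $\sum_{j\geq1}|x_j|\leq1$.
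Then $|\psi|^2\leq|\psi|\leq\sqrt2\re\psi$, and hence
\[
|1-\psi|\leq\big[1-(2-\sqrt2)\re\psi\big]^{1/2}\leq1-(1-2^{-1/2})\re\psi .
\]
Since $\re x_j\geq2^{-1/2}|x_j|$ and $2^{-1/2}(1-2^{-1/2})>1/5$, Eq.~\eqref{eq.integral} yields
\begin{equation}
|W_i(x_1,\dots,x_d)|\leq W_i(|x_1|/5,\dots,|x_d|/5).
\label{eq.complex}
\end{equation}

Use the variables $y_j=L^{a_{j,t}}x_j$ on the connected complex domain $|\arg y_j|<\pi/4$, with the added restriction $|y_1|<1$ if $a_{1,t}=0$.
On any compact subset, Eq.~\eqref{eq.complex} applies for large $T$.
Together with monotonicity, it bounds $L^{-ra_{i,t}-P_{i+1,t}}|W_i|$ there by its value at one fixed real point $y$.
These holomorphic functions are thus locally bounded, and they converge at all real points.
By Montel's theorem and the identity theorem they converge locally uniformly, and so do all their derivatives.
Hence Eq.~\eqref{eq.limit} holds with all derivatives on real compact sets.

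\emph{Step 5: the new frequencies.}
By Eq.~\eqref{eq.limit} and property (i),
\[
\zeta_i:=\ln\frac{x_0W_0}{x_iW_i}-a_{i,t+1}\ln L\longrightarrow G_t(\xi)_i .
\]
The coordinates of $R(x)$ in the chart of phase $t+1$ are exactly
\[
\xi_i'=\zeta_i+\ln\Big(1+\sum_{j\geq1}L^{-a_{j,t+1}}\E^{-\zeta_j}\Big).
\]
The last term tends to zero if $a_{1,t+1}>0$, and to $\ln(1+\E^{-G_t(\xi)_1})$ otherwise.
\end{proof}

\subsection{Prescribed maps, attractors and equilibria}

\begin{proof}[Proof of Theorem~\ref{th.main}]
Identify $\mathcal D$ with $\Omega$ through $y_i=\E^{-\xi_i}$.
Define $G_0:\Omega\to\RR^d$ by Eq.~\eqref{eq.layer}, with $h_1$ as in Eq.~\eqref{eq.special} and $h_i(\eta)=g_i\eta$ for $i\geq2$.
Take $g_2=2\alpha$ and $g_3=\dots=g_d=\alpha/4$.
With the invertible matrix $A_0=-\alpha I+M$ and the vector $w=A_0^{-1}\one$,
\[
A_0^{-1}G_0(\xi)=\xi+\ln(1-\E^{-\xi_1})\,w,\qquad
w_1=\frac1\alpha\Big[2\sum_{j=0}^{d-2}\big(-\tfrac14\big)^j-1\Big]>0 .
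\]
The first component depends only on $\xi_1$ and is a diffeomorphism from $(0,\infty)$ onto $\RR$.
For fixed $\xi_1$ the other components are translations.
So $G_0$ is a diffeomorphism from $\Omega$ onto $\RR^d$.

Apply Proposition~\ref{pr.dense} to the diffeomorphism $\Theta^{-1}\circ F\circ G_0^{-1}$ of $\RR^d$.
It gives layers $G_1,\dots,G_{m-1}$ such that
\[
\widetilde F=\Theta\circ G_{m-1}\circ\dots\circ G_1\circ G_0
\]
is within $\varepsilon/2$ of $F$ in $C^\nu(K)$, the norm being taken in the variables $y$.
The identity is a composition of layers, so we may assume $m\geq4$.

Take the clock of Lemma~\ref{le.clock}. By property (ii), $a_{1,t}$ vanishes only at $t=0$.
The chart of phase $0$ is then Eq.~\eqref{eq.y}, with $\delta_i=L^{-a_{i,0}}$.
These units are powers of $T$, and $\delta_i\leq L^{-3\sigma}\leq T^{-1}$.
By Proposition~\ref{pr.realize}, $R^m$ converges in this chart to $\widetilde F$ as $T\to\infty$, and $p$ has the stated properties.
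\end{proof}

\begin{proof}[Proof of Corollary~\ref{co.attractor}]
We use the stability theorem for hyperbolic sets~\cite{Shub87,KaHa95}.
It states that a compact, locally maximal hyperbolic set has a neighborhood $U$ such that, for every sufficiently $C^1$-close diffeomorphism, the maximal invariant set in $U$ is hyperbolic and topologically conjugate to the original one.
For an attractor, $U$ can be taken to be a trapping region, and it remains one under small perturbations.

Transfer the given diffeomorphism to $\mathcal D$ and call it $F$.
Apply Theorem~\ref{th.main} with $\nu=1$, with $K$ a compact neighborhood of $\overline U$, and with $\varepsilon$ small.
Interpolating between $R^m$ and $F$ with a fixed cutoff shows that $R^m$ agrees near $\overline U$ with a diffeomorphism $C^1$-close to $F$.
The stability theorem gives the attractor.
It also gives persistence, because $R$ depends smoothly on the listed parameters.
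\end{proof}

The same construction gives coexistence at a fixed point of the cycle itself.

\begin{corollary}
\label{co.fixed}
For any $d\geq1$, any distinct levels, any $b>c>0$ and all large $T$, some finitely supported $p$ gives $R$ an asymptotically stable fixed point at which all strategies are present.
\end{corollary}

\begin{proof}
The numbers $a_i=i$ and $P_i=r(d+1-i)$ form a clock of period one.
By Lemma~\ref{le.spectrum} there is a linear layer $A$ whose eigenvalues all vanish.
Proposition~\ref{pr.realize} makes $R$ converge to $A$ in a single chart, and the hyperbolic sink at the origin persists.
\end{proof}

\emph{Poisson seeding.}
In experiments one usually controls the volumes of the compartments rather than their founder numbers.
The approximation in Theorem~\ref{th.main} also holds with $p$ a finite mixture of the zero-truncated Poisson laws used in Ref.~\cite{ArPe23}. The assertions about the support and the atom are then dropped.

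To see this, replace each size $n\geq2$ by a Poisson class with parameter $\lambda=n$, and size $1$ by a class with $\lambda=1/L$.
Let each class receive a fraction of all founders proportional to $\pi_n$.
A founder then has a Poisson number of companions with mean $\lambda$.
Outside an event of probability at most $\E^{-T^2}$, the total number of founders is $(1+o(1))n$ in the former classes and at most $L$ in the latter.
Steps 2 and 3 of Proposition~\ref{pr.realize} therefore hold with $\E^{-\lambda Y_i}$ in place of $(1-Y_i)^{n-1}$, and give the same limits.
Steps 4 and 5 also hold, since the series~\eqref{eq.integral} converges uniformly on the complex domain of Eq.~\eqref{eq.complex}.

\section{Compartments of a Single Size}

Without size diversity, none of the attractors above can occur.

\begin{theorem}
\label{th.uniform}
Suppose that every compartment has the same size $n$.
For any $d\geq1$, any distinct levels, any $b>c>0$ and any $T>0$, every orbit of $R$ converges to a fixed point.
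For Lebesgue-almost every initial state, the limit contains a single strategy.
\end{theorem}

\begin{proof}
If $n=1$, the fitnesses $W_i=u_i^{-\alpha}$ are distinct constants and the result is immediate.
Let $n\geq2$, and define
\[
\Phi(x)=\frac{n^r}{\Gamma(r)}\int_0^\infty s^{r-1}Z_x(s)^n\,\D s,\qquad
\Psi(q)=\Phi(u_0q_0,\dots,u_dq_d).
\]
These are homogeneous polynomials of degree $n$ with positive coefficients.
By Eq.~\eqref{eq.integral}, $W_i=u_i\partial_i\Phi$.
In the variables $q_i=(x_i/u_i)/\sum_j(x_j/u_j)$, the cycle therefore becomes the Baum--Eagon map~\cite{BaEa67}
\[
q_i'=\frac{q_i\,\partial_i\Psi(q)}{n\,\Psi(q)} .
\]
Weight each monomial of $\Psi$ by its value at $q$. The mean exponent of $q_i$ is then $nq_i'$, and Jensen's inequality gives
\begin{equation}
\ln\Psi(q')-\ln\Psi(q)\geq n\sum_{i:\,q_i>0}q_i'\ln\frac{q_i'}{q_i}\geq\frac n2\,\|q'-q\|_1^2 .
\label{eq.lyapunov}
\end{equation}
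The last step is Pinsker's inequality.
Since $\Psi$ is bounded on the simplex, the steps of every orbit tend to zero.
Its limit set is thus connected and consists of fixed points.

The functions $\E^{-su_j}$ are linearly independent and $v\mapsto v^n$ is strictly convex for $v\geq0$, so $\Psi$ is strictly convex on the simplex.
A fixed point in the relative interior of a face is a critical point of $\Psi$ on that face.
Each face therefore has at most one.
The fixed points are finite in number, and every orbit converges.

For the second assertion, use the coordinates $\theta_i(x)=\ln(x_i/x_{i-1})$, $1\leq i\leq d$, on the open simplex.
Suppose that $\theta_i(\tilde x)\geq\theta_i(x)$ for all $i$, so that $\tilde x_j/x_j$ is nondecreasing in $j$.
The ratio $Z_{\tilde x}(s)/Z_x(s)$ is the mean of $\tilde x_j/x_j$ under weights proportional to $x_j\E^{-su_j}$.
Its derivative in $s$ is minus the covariance of $\tilde x_j/x_j$ and $u_j$, so the ratio is nonincreasing.

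By Eq.~\eqref{eq.integral}, $W_i/W_{i-1}$ is $u_i/u_{i-1}$ times the mean of the decreasing function $\E^{-s(u_i-u_{i-1})}$, under the density proportional to $s^{r-1}\E^{-su_{i-1}}Z_x(s)^{n-1}$.
Passing from $x$ to $\tilde x$ multiplies this density by a nonincreasing function, which cannot lower that mean.
Hence
\[
\theta_i(R\tilde x)-\theta_i(Rx)\geq\theta_i(\tilde x)-\theta_i(x)\qquad\text{for all }i .
\]

In particular, if $\theta(\tilde x)-\theta(x)=\tau\one$ with $\tau>0$, all coordinates of the difference remain at least $\tau$ forever.
The two orbits cannot converge to the same point if that point contains two or more strategies.
Each line parallel to $\one$ thus has only finitely many initial states with a mixed limit.
These states form a Borel set, which has measure zero by Fubini's theorem.
\end{proof}

\section{Conclusions}

We have studied how far the size distribution controls a cycle of seeding, finite-time growth and merging, for a linear Prisoner's Dilemma.
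With a single size, the cycle increases a potential and almost always ends in competitive exclusion.
With a suitable distribution, at least three strategies and a long merging time, its iterates approximate any diffeomorphism in rescaled frequencies.
Strict dominance inside every compartment therefore excludes no hyperbolic attractor that a diffeomorphism of $\RR^d$ can have.
Corollary~\ref{co.fixed} also gives a precise form to the suggestion of Ref.~\cite{ArPe23} that these cycles maintain diversity: any finite set of levels can coexist stably for some distribution, although in our construction all but one of them are rare.

The usual summary statistics do not separate the two situations.
For the distributions of Theorem~\ref{th.main} and any fixed real $s$, the moment $\sum_np_nn^s$ equals $n_*^s$ up to a relative error that is exponentially small in $T$.
The same holds for the relatedness at seeding, $1/\sum_nnp_n$, compared with $1/n_*$.
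The few small compartments matter because they escape the least cooperative strategies and yield exponentially more offspring.

The construction has limitations.
The distribution is designed for the target, and we give no bound on the period $m$ or on the required merging time.
The attractors have open basins, but we do not show that these basins are large.
Most strategies are rare, with frequencies that are negative powers of $T$, so a finite pool would have to be large to follow the deterministic map.
Theorem~\ref{th.main} makes no claim about two strategies, about a single Poisson law, or about growth that stops at a carrying capacity.

It would be interesting to know how many distinct sizes or volumes a given attractor requires, and whether universality survives when $T$ is bounded or when all frequencies must stay of order one.
Mutation between levels would change the supply of rare strategies, and its effect on the clock also remains open.

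\end{document}
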